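# A Scalar Proof of Kanatani's Bias Theorem for Conic Fitting

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of Kanatani's formula for the first-order bias of least-squares conic fitting, and of the first-order unbiasedness of his corrected fit. The setting is his: the weights are nonrandom, and the noise is isotropic in the plane orthogonal to each true N-vector. Both results, with all fourth-moment terms, follow from two moments of one scalar random variable. Under an eighth-moment condition, we also bound the error of the first-order approximation. For fixed weights and small bounded noise, we obtain a bound of the same order for the bias of renormalization.**

***Index Terms*—Conic fitting, statistical bias, moment tensor, polarization, renormalization.**

## I. Introduction

A circular object appears in an image as a conic, and measurements of the object inherit any systematic error of the curve fitted to that image. The classical fitting methods minimize a weighted sum of squared residuals [2], [12]. Kanatani [8] showed that such a fit is biased. His main theorem gives the bias to a first approximation, and its companion gives a corrected moment tensor that removes it [8, Propositions 2 and 3]. From these he developed *renormalization*, which also estimates the noise level.

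The theorem rests on componentwise identities for fourth-order tensors, whose proofs are deferred to the book [7]. (We have not consulted the book; our comparisons are with [8] and later work.) Later analyses expand the estimate to second order in the noise [1], [4], [9], rederive renormalization [3], or correct the moments exactly for Gaussian noise that does not depend on the true point [6], [10], [11], [14]. These results do not yield Kanatani's formulas as they stand. His noise need not be Gaussian, its fourth moment is retained, and its covariance depends on the unknown true point.

In this note, we observe that these complications disappear when the data are viewed along one direction at a time. If the true N-vector has component $t$ in that direction, the observed one has component

$$t+\sqrt{1-t^2}\;r\cos\phi,$$

where $r$ is the size of the noise and $\phi$ is a uniform angle. *The unknown covariance enters only through $1-t^2$.* The second and fourth moments of this scalar reduce the mean effect of noise to a scale factor and a single $3\times3$ matrix $S$. The bias is read off from $S$, and the correction subtracts an estimate of $S$. We never expand a product of perturbed components or compute the fourth-moment tensor of the noise.

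Identifying a symmetric tensor with a polynomial is classical. Pereira *et al.* [11] and González-Sanz *et al.* [6] use it to remove Gaussian bias, and theirs is the work closest in method to ours. Our proof of Kanatani's results is complete at the end of Section IV. Sections V and VI are supplements.

## II. Least-Squares Fitting and Its First Approximation

An image point $(x,y)$ is represented by its *N-vector* $m$, the unit vector along $(x,y,f)^\top$, where $f>0$ is fixed. A conic is an equation $(m,Qm)=0$, where $Q$ is a symmetric matrix of unit norm for the inner product $(A,B)=\operatorname{tr}(AB)$.

Given data $m_1,\dots,m_N$ and positive weights $W_\alpha$ with sum 1, define the *moment matrix* and the *moment tensor* by

$$M=\sum_\alpha W_\alpha m_\alpha m_\alpha^\top,\qquad \mathcal M=\sum_\alpha W_\alpha m_\alpha^{\otimes4}. \tag{1}$$

A tensor acts on symmetric matrices by $(\mathcal MX)_{ij}=\sum_{k,l}M_{ijkl}X_{kl}$. Its Euclidean norm, written $\|\cdot\|$, bounds its operator norm. The least-squares fit minimizes $\sum_\alpha W_\alpha(m_\alpha,Qm_\alpha)^2=(Q,\mathcal MQ)$, so it is a unit eigenmatrix of $\mathcal M$ for the smallest eigenvalue.

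Bars denote noise-free quantities. As in [8], the true points $\bar m_\alpha$ lie on exactly one conic $\bar Q$. Thus $\bar{\mathcal M}$ has orthonormal eigenmatrices $\bar Q,U_1,\dots,U_5$ with eigenvalues $0<\lambda_1\le\dots\le\lambda_5$, the eigenvalue 0 belonging to $\bar Q$. Put

$$\bar{\mathcal M}^+X=\sum_{\kappa=1}^5\frac{(U_\kappa,X)}{\lambda_\kappa}U_\kappa. \tag{2}$$

Let $\mathcal A=\bar{\mathcal M}+\mathcal D$ be any fully symmetric tensor. The *fit from $\mathcal A$* is a unit eigenmatrix $Q$ for its smallest eigenvalue, with the sign chosen so that $(Q,\bar Q)\ge0$. Its error is $\Delta Q=Q-\bar Q$. In [8], "to a first approximation" means keeping the part of $\Delta Q$ that is linear in $\mathcal D$. That part is

$$\Delta_1Q=-\bar{\mathcal M}^+\mathcal D\bar Q=-\bar{\mathcal M}^+\mathcal A\bar Q. \tag{3}$$

This is standard perturbation theory [13]. We include a proof with an explicit remainder.

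*Lemma 1:* If $d=\|\mathcal D\|/\lambda_1$, then $\|\Delta Q\|\le3d$ and $\|\Delta Q-\Delta_1Q\|\le10d^2$.

*Proof:* The smallest eigenvalue $\lambda$ of $\mathcal A$ satisfies $-\|\mathcal D\|\le\lambda\le(\bar Q,\mathcal A\bar Q)\le\|\mathcal D\|$. Let $\theta\le\pi/2$ be the angle between $Q$ and $\bar Q$. Applying $\bar{\mathcal M}^+$ to $\bar{\mathcal M}Q=(\lambda-\mathcal D)Q$ gives

$$Q-\bar Q\cos\theta=\bar{\mathcal M}^+(\lambda-\mathcal D)Q=\Delta_1Q+\bar{\mathcal M}^+(\lambda-\mathcal D)\Delta Q.$$

The first equality gives $\sin\theta\le2d$. Hence $1-\cos\theta\le\sin^2\theta\le4d^2$ and $\|\Delta Q\|=\sqrt{2(1-\cos\theta)}\le3d$. The second then gives $\|\Delta Q-\Delta_1Q\|\le4d^2+2d\cdot3d$. ∎

## III. Model of Noise and Weights

We observe $m_\alpha=\bar m_\alpha+\Delta m_\alpha$, with independent errors. Each $\Delta m_\alpha$ is orthogonal to $\bar m_\alpha$, its distribution is invariant under rotations about $\bar m_\alpha$, and

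$$E\|\Delta m_\alpha\|^2=\epsilon^2,\qquad E\|\Delta m_\alpha\|^4=\mu^4. \tag{4}$$

This is the model of [8], where these moments are written $\tilde\epsilon^2$ and $\tilde\mu^4$. The orthogonality is forced by the covariance $\frac{\epsilon^2}{2}(I-\bar m_\alpha\bar m_\alpha^\top)$ adopted there. Consequently, the observed vectors have unit length only to first order.

The weights are arbitrary but nonrandom. In particular, they may be the optimal weights $W_\alpha\propto1/\|\bar Q\bar m_\alpha\|^2$ of [8]. We abbreviate

$$a=1-\frac{\epsilon^2}{2},\qquad b=1-3\epsilon^2+\frac{3\mu^4}{8},\qquad \beta=\frac{4\epsilon^2-\mu^4}{8}. \tag{5}$$

## IV. Statistical Bias and Its Removal

The *form* of a fully symmetric tensor $(T_{ijkl})$ is the polynomial $\sum T_{ijkl}u_iu_ju_ku_l$. Its values on unit vectors $u$ determine the tensor, because it is homogeneous and its fourth derivatives are $24T_{ijkl}$. Likewise, a symmetric matrix is determined by its quadratic form on unit vectors.

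For a symmetric matrix $S$, define the fully symmetric tensor

$$\mathcal N(S)_{ijkl}=\delta_{ij}S_{kl}+\delta_{ik}S_{jl}+\delta_{il}S_{jk}+\delta_{jk}S_{il}+\delta_{jl}S_{ik}+\delta_{kl}S_{ij}.$$

It is linear in $S$, its form at a unit vector $u$ is $6(u,Su)$, and it acts by

$$\mathcal N(S)X=(S,X)I+2(XS+SX)+(\operatorname{tr}X)S. \tag{6}$$

The following three propositions are those of [8], with the same numbers.

*Proposition 1:* In the model of Section III,

$$E[M]=a\bar M+\frac{\epsilon^2}{2}I,\qquad E[\mathcal M]=b\bar{\mathcal M}+\mathcal N(S),\quad\text{where } S=\beta\bar M+\frac{\mu^4}{16}I. \tag{7}$$

*Proof:* Fix a unit vector $u$ and a datum $m$, and put $t=(\bar m,u)$. The projection of $u$ onto the plane orthogonal to $\bar m$ has length $\sqrt{1-t^2}$. So $(m,u)$ is distributed as $t+\sqrt{1-t^2}\,r\cos\phi$, where $r=\|\Delta m\|$ and $\phi$ is uniform and independent of $r$. Odd powers of $\cos\phi$ have mean 0, while $\cos^2\phi$ and $\cos^4\phi$ have means $1/2$ and $3/8$. Hence

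$$\begin{aligned}
E(m,u)^2&=t^2+\tfrac12\epsilon^2(1-t^2)=at^2+\tfrac12\epsilon^2,\\
E(m,u)^4&=t^4+3\epsilon^2t^2(1-t^2)+\tfrac38\mu^4(1-t^2)^2=bt^4+6\left(\beta t^2+\tfrac1{16}\mu^4\right).
\end{aligned}$$

Summing over the data with weights $W_\alpha$ shows that the two sides of each identity in (7) have the same form at $u$. ∎

*Proposition 2 (bias theorem):* In the same model, the first-order bias of the least-squares fit is

$$E[\Delta_1Q]=-\sum_{\kappa=1}^5\left(\frac{(4\epsilon^2-\mu^4)\lambda_\kappa+\mu^4}{8\lambda_\kappa}\operatorname{tr}U_\kappa\operatorname{tr}\bar Q+\frac{4\epsilon^2-\mu^4}{2\lambda_\kappa}\operatorname{tr}(U_\kappa\bar M\bar Q)\right)U_\kappa. \tag{8}$$

This is [8, (15)], with the traces written explicitly.

*Proof:* By (3) and (7), $E[\Delta_1Q]=-\bar{\mathcal M}^+\mathcal N(S)\bar Q$. The $\bar m_\alpha$ are unit vectors, so $\bar M=\bar{\mathcal M}I$. It follows that $(\bar M,\bar Q)=0$ and $(\bar M,U_\kappa)=\lambda_\kappa\operatorname{tr}U_\kappa$. Since also $(U_\kappa,\bar Q)=0$, (6) gives

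$$(U_\kappa,\mathcal N(S)\bar Q)=\left(\beta\lambda_\kappa+\frac{\mu^4}{8}\right)\operatorname{tr}U_\kappa\operatorname{tr}\bar Q+4\beta\operatorname{tr}(U_\kappa\bar M\bar Q).$$

Substituting this into (2) yields (8). ∎

The bias thus comes entirely from $\mathcal N(S)$. The first identity in (7) tells us how to estimate $aS$ from the data, so we put

$$\hat S=\beta\left(M-\frac{\epsilon^2}{2}I\right)+\frac{a\mu^4}{16}I,\qquad \hat{\mathcal M}=a\mathcal M-\mathcal N(\hat S). \tag{9}$$

Inserting (5), we find

$$\hat{\mathcal M}=\left(1-\frac{\epsilon^2}{2}\right)\mathcal M-\frac12\left(\epsilon^2-\frac{\mu^4}{4}\right)\mathcal N(M)+\frac12\left(\epsilon^4-\frac{(\epsilon^2+2)\mu^4}{8}\right)\frac{\mathcal N(I)}{2}. \tag{10}$$

The components of $\mathcal N(I)/2$ are $\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$, so this is exactly Kanatani's corrected tensor [8, (16)].

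*Proposition 3:* In the same model, the fit from $\hat{\mathcal M}$ is unbiased to a first approximation: $E[\Delta_1Q]=0$.

*Proof:* By (7), $E[\hat S]=aS$, and therefore $E[\hat{\mathcal M}]=ab\bar{\mathcal M}$. This annihilates $\bar Q$, so (3) has mean zero. ∎

Eliminating a lower moment from a higher one is the principle of adjusted least squares [10], [14]. Kanatani explains his correction in the same spirit, as replacing $x^2$ by $x^2-\sigma^2$. In the form (9), one such replacement produces every coefficient of (10).

## V. Accuracy of the First Approximation

The preceding results concern $\Delta_1Q$. With one more moment condition, Lemma 1 transfers them to the actual error. Put

$$\eta=\epsilon^4+\epsilon^2\sum_\alpha W_\alpha^2.$$

For weights of comparable size, this is of order $\epsilon^4+\epsilon^2/N$.

*Proposition 4:* Suppose in addition that $\epsilon\le1$ and $E\|\Delta m_\alpha\|^8\le(K\epsilon)^8$ for all $\alpha$. Then the fits from $\mathcal M$ and $\hat{\mathcal M}$ both satisfy $E[\Delta Q]=E[\Delta_1Q]+O(\eta)$, with a constant depending only on $K$ and $\lambda_1$.

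*Proof:* The hypothesis gives $E\|\Delta m_\alpha\|^k\le(K\epsilon)^k$ for $1\le k\le8$. In both cases $\mathcal D=\sum_\alpha W_\alpha\mathcal D_\alpha$, where $\mathcal D_\alpha$ is a polynomial of degree at most four in $\Delta m_\alpha$, with coefficients $O(1)$ and constant term $O(\epsilon^2)$. Since $E[\Delta m_\alpha]=0$, we have $E[\mathcal D_\alpha]=O(\epsilon^2)$ and $E\|\mathcal D_\alpha\|^2=O(\epsilon^2)$. By independence,

$$E\|\mathcal D\|^2\le\|E[\mathcal D]\|^2+\sum_\alpha W_\alpha^2E\|\mathcal D_\alpha\|^2=O(\eta). \tag{11}$$

Now apply Lemma 1. ∎

The $\epsilon^2$ term of (8) is therefore what Al-Sharadqah and Chernov [1] call the *essential* bias, the leading part that survives as $N$ grows. The $\mu^4$ terms are exact for $\Delta_1Q$, but for $\Delta Q$ they fall within the remainder.

*Example:* Take $N\ge5$ equally spaced points on $x^2+y^2=f^2$. The optimal weights are $1/N$. The tensor $\bar{\mathcal M}$ does not depend on $N$, because its entries are averages of trigonometric polynomials of degree at most four. We have

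$$\bar Q=\frac{\operatorname{diag}(1,1,-1)}{\sqrt3},\qquad \bar M=\frac{\operatorname{diag}(1,1,2)}{4},\qquad \mathcal N(\bar M)\bar Q=\frac{\operatorname{diag}(5,5,-6)}{4\sqrt3}.$$

The last matrix lies in the span of $\bar Q$ and $U=\operatorname{diag}(1,1,2)/\sqrt6$, and $\bar{\mathcal M}U=\frac38U$. Under the hypothesis of Proposition 4, least squares therefore has bias

$$E[\Delta Q]=\frac{\sqrt2}{9}\epsilon^2U+O(\epsilon^4+\epsilon^2/N).$$

This is nonzero for small $\epsilon>0$ and large $N$. For the corrected fit, only the remainder is left.

## VI. Renormalization With Fixed Weights

When $\epsilon$ is unknown, renormalization uses $\mathcal M-c\mathcal B$, where $\mathcal B=\frac12\mathcal N(M)$. Let $\lambda(c)$ be the smallest eigenvalue of this tensor and $Q$ the fit from it. Starting at $c=0$, one repeats

$$c\leftarrow c+\frac{\lambda(c)}{(Q,\mathcal BQ)},\qquad (Q,\mathcal BQ)=\operatorname{tr}Q\operatorname{tr}(MQ)+2\operatorname{tr}(MQ^2), \tag{12}$$

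as in [8, (26)]. This is an iteration of Dinkelbach's type [5]. The procedure in [8] also recomputes the weights from the noisy data. That step can introduce a separate bias [4]. It lies outside Propositions 1–3, and we do not analyze it.

Put $g=(\bar Q,\bar{\mathcal B}\bar Q)=2\sum_\alpha W_\alpha\|\bar Q\bar m_\alpha\|^2$. This is positive, since otherwise the true points would be collinear and would not determine a conic.

*Proposition 5:* In the model of Section III, suppose that $\|\Delta m_\alpha\|\le K\epsilon$ for all $\alpha$ and that $\epsilon$ is sufficiently small. Then (12) converges quadratically to a root $c_*$ of $\lambda$. Moreover, $E[c_*]=\epsilon^2+O(\eta)$, and the limiting fit has $E[\Delta Q]=O(\eta)$. The threshold for $\epsilon$ and the $O$-constants depend only on $K$, $\lambda_1$, and $g$.

*Proof:* For $0\le c\le\epsilon$, we have $\mathcal M-c\mathcal B=\bar{\mathcal M}+O(\epsilon)$. On this interval, the smallest eigenvalue is therefore simple and smooth in $c$. By Lemma 1,

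$$\lambda'(c)=-(Q,\mathcal BQ)=-g+O(\epsilon)\le-g/2.$$

In particular, (12) is Newton's method. Since $0\le\lambda(0)\le(\bar Q,\mathcal M\bar Q)=O(\epsilon^2)$, the interval contains a unique root $c_*$, and both $c_*$ and the first iterate are $O(\epsilon^2)$. As a minimum of affine functions, $\lambda$ is concave. So the first iterate is at least $c_*$, and the later ones decrease to it. The root is simple, so the convergence is quadratic.

Now let $\mathcal D=\mathcal M-\bar{\mathcal M}-c_*\mathcal B$. By (11) and $c_*=O(\epsilon^2)$, we have $E\|\mathcal D\|^2=O(\eta)$. The argument for (11) also gives $E\|\mathcal B-\bar{\mathcal B}\|^2=O(\eta)$, so $E[c_*(\mathcal B-\bar{\mathcal B})]=O(\eta)$ by the Cauchy–Schwarz inequality. Together with (7), this yields

$$E[\mathcal D]\bar Q=(\epsilon^2-E[c_*])\,\bar{\mathcal B}\bar Q+O(\eta). \tag{13}$$

The limiting fit satisfies $(\bar{\mathcal M}+\mathcal D)Q=0$. Hence $(\bar Q,\mathcal D\bar Q)=-(\bar Q,\mathcal D\Delta Q)=O(\|\mathcal D\|^2)$ by Lemma 1. Taking the inner product of (13) with $\bar Q$, we obtain $g(\epsilon^2-E[c_*])=O(\eta)$. Thus $E[\mathcal D]\bar Q=O(\eta)$, and (3) with Lemma 1 gives $E[\Delta Q]=O(\eta)$. ∎

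## VII. Conclusion

For nonrandom weights and isotropic noise orthogonal to the true N-vectors, two scalar moments give both Kanatani's first-order bias formula and his corrected tensor. Noise rescales the expected moment tensor and adds $\mathcal N(S)$, and the correction subtracts an estimate of this term. No Gaussian assumption is needed.

Under the additional hypotheses of Sections V and VI, and for weights of comparable size, the corrected and renormalized fits have bias $O(\epsilon^4+\epsilon^2/N)$. Removing the $\epsilon^2/N$ term and allowing for reweighting are the aims of hyper-renormalization [9], which requires going beyond the first approximation treated here.

## References

[1] A. Al-Sharadqah and N. Chernov, "Error analysis for circle fitting algorithms," *Electron. J. Statist.*, vol. 3, pp. 886–911, 2009.

[2] F. L. Bookstein, "Fitting conic sections to scattered data," *Comput. Graphics Image Processing*, vol. 9, pp. 56–71, 1979.

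[3] W. Chojnacki, M. J. Brooks, and A. van den Hengel, "Rationalising the renormalisation method of Kanatani," *J. Math. Imaging Vision*, vol. 14, no. 1, pp. 21–38, 2001.

[4] M. J. Collett, "A Bayesian approach to type-specific conic fitting," arXiv:1611.06296, 2016.

[5] W. Dinkelbach, "On nonlinear fractional programming," *Management Sci.*, vol. 13, no. 7, pp. 492–498, 1967.

[6] A. González-Sanz, G. Mordant, Á. Samperio, and B. Sen, "Estimation of algebraic sets: Extending PCA beyond linearity," arXiv:2508.01976, 2025.

[7] K. Kanatani, *Geometric Computation for Machine Vision*. Oxford, UK: Oxford University Press, 1993.

[8] K. Kanatani, "Statistical bias of conic fitting and renormalization," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 16, no. 3, pp. 320–326, 1994.

[9] K. Kanatani, A. Al-Sharadqah, N. Chernov, and Y. Sugaya, "Hyper-renormalization: Non-minimization approach for geometric estimation," *IPSJ Trans. Comput. Vision Appl.*, vol. 6, pp. 143–159, 2014.

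[10] A. Kukush, I. Markovsky, and S. Van Huffel, "Consistent estimation in an implicit quadratic measurement error model," *Comput. Statist. Data Anal.*, vol. 47, no. 1, pp. 123–147, 2004.

[11] J. M. Pereira, J. Kileel, and T. G. Kolda, "Tensor moments of Gaussian mixture models: Theory and applications," arXiv:2202.06930, 2022.

[12] P. D. Sampson, "Fitting conic sections to 'very scattered' data: An iterative refinement of the Bookstein algorithm," *Comput. Graphics Image Processing*, vol. 18, pp. 97–108, 1982.

[13] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*. Boston: Academic Press, 1990.

[14] K. Usevich and I. Markovsky, "Adjusted least squares fitting of algebraic hypersurfaces," arXiv:1412.2291, 2014.
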